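\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\begin{document}

\title{A Three-Halves Law for Encrypted Over-the-Air Aggregation under Unknown Gaussian Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air (OTA) aggregation lets a server average the updates of $N$ devices in a few channel uses. We determine how much of this gain survives encryption when the channel is unknown. The single-antenna uplink has $K$ independent real Gaussian fading blocks of $L$ channel uses, with Rician factor $\kappa\ge1$. A perfect downlink and a trusted, input-independent setup are free. The adversary is efficient, sees every individual transmission, and passively corrupts up to a quarter of the devices. Suppose that $\kappa K$ and $KL$ exceed a fixed power of $\log N$ and that $(\kappa+\ln N)KL$ is at most a small multiple of $N$. We prove that the optimal mean squared error is, up to polylogarithmic factors,
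\[
\min\Big\{\frac{1}{L(\kappa K)^{3/2}},\ \frac{N}{L^2(\kappa K)^3}\Big\}.
\]
The lower bound covers all interactive protocols, whatever cryptography they use. The matching protocol sends masked inputs in analog form and encrypts only their rare modular carries. It assumes subexponentially hard learning with errors, and needs no hardness assumption if $\kappa$ is polylogarithmic. When the second term is the smaller one, the server learns only the total. Otherwise it learns only the sum over a random cohort. In particular, for fixed $\kappa$, error $O(1/N)$ takes $\tilde\Theta(N^{2/3})$ channel uses under fast fading, but $\tilde\Omega(N)$ within a single fading block.
\end{abstract}

\section{Introduction}

In zero-order federated learning (FL), each iteration requires the average of one scalar per device. Over-the-air (OTA) computation \cite{nazer} obtains this average from the superposition of simultaneous transmissions. If the fading has a nonzero mean, no channel state information (CSI) is needed, and the number of channel uses does not grow with the number $N$ of devices. The individual signals, however, are unprotected.

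Ayli, Harris, Fahs and Assaad \cite{ayli} ask whether multi-key homomorphic encryption (HE) can be added to this scheme while still avoiding channel estimation. They want the cryptographic layer to hold even if the transmissions are separated, and to resist honest-but-curious (HBC) devices. With few devices, orthogonal slots already achieve this. The reason to use superposition is to serve many devices, so the question behind theirs is quantitative: \emph{how many devices can be aggregated under encryption, and how accurately, in a given number of uses of an unknown channel?}

Consider $K$ fading blocks of $L$ channel uses, with Rician factor $\kappa$. Without encryption, the mean squared error (MSE) of the analog average is about $1/(N\kappa K)$. Polling randomly chosen devices for their ciphertexts gives about $1/(KL)$. We show that the optimum under encryption follows neither law. It is governed by an effective number of devices, $L(\kappa K)^{3/2}$, which is superlinear in the number of blocks.

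Our results concern real Gaussian fading with a perfect downlink and a free trusted setup. The adversary sees all transmissions and corrupts up to $N/4$ devices.
\begin{itemize}
\item We give a protocol that securely aggregates about $L(\kappa K)^{3/2}$ devices with MSE inversely proportional to their number (Theorem~\ref{thm:ach}). It requires $\kappa\ge1$, and $\kappa K$ and $KL$ at least polylogarithmic. For large $\kappa$ it relies on learning with errors (LWE).
\item We prove a converse whenever $(\kappa+\ln N)KL$ is below a small multiple of $N$ (Theorem~\ref{thm:conv}). It allows arbitrary interaction, correlated keys and unlimited power. The proof builds an efficient attack, so no hardness assumption can circumvent it.
\item In their common range, the bounds agree up to polylogarithmic factors in all four parameters (Corollary~\ref{cor:law}). At fixed $\kappa$, MSE $O(1/N)$ costs about $N^{2/3}$ channel uses under fast fading. Keeping the channel fixed, which is the design principle of \cite{ayli}, forces a nearly linear cost.
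\end{itemize}

Section~II discusses earlier work and Section~III fixes the model. The protocol is in Section~IV and the converse in Section~V. Section~VI lists what remains open, and the appendices contain the supporting proofs.

\section{Related Work}

The closest work is \cite{ayli}, which sends the keys, ciphertexts and decryption shares of xMK-CKKS \cite{ma} through one channel realization. The earlier HE-over-the-air methods reviewed there require CSI. Secure summation by modular masking is well developed for reliable links \cite{bonawitz,torus} and has been studied on multiple-access channels \cite{hayashi}. Artificial-noise schemes \cite{frey,massny} protect against eavesdroppers that receive another superposition of the signals.

Beimel, Nissim and Omri \cite{bno} prove communication lower bounds for private approximate summation on point-to-point networks. Their bounds are information-theoretic, and they show that threshold HE can beat them. The bound proved here persists under computational security. We know of no earlier work that identifies the exponent $3/2$. Table~\ref{tab:cmp} compares the costs.

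\begin{table}[!ht]
\centering
\caption{Channel uses for MSE $O(1/N)$ at fixed $\kappa\ge1$, without CSI.}
\label{tab:cmp}
\footnotesize
\begin{tabular}{@{}lccc@{}}
\toprule
& Private & One block & Fast fading\\
\midrule
Analog OTA & No & $1$ & $1$\\
Masks, orthogonal slots & Yes & $\tilde O(N)$ & $\tilde O(N)$\\
Theorem~\ref{thm:ach} & Yes & -- & $\tilde O(N^{2/3})$\\
Any protocol (Theorem~\ref{thm:conv}) & Yes & $\tilde\Omega(N)$ & $\tilde\Omega(N^{2/3})$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are borrowed. That a small masked value rarely wraps around is familiar from secure computation \cite{secureml,bks}. Our decryption step is standard threshold decryption with smudging noise \cite{asharov,ma}. The converse adds one device at a time, as in the cavity method \cite{ass}, and differentiates in the strength of a Gaussian side observation, as in \cite{gsv,eldan}. It also uses a leverage-score argument from \cite{cohen} and the score identity behind tracing attacks \cite{dwork}. The use of Glauber dynamics without a mixing guarantee is inspired by \cite{liu}.

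\subsection*{Why a Common Channel Realization Is Not Enough}
The cancellation in \cite{ayli} treats real channel gains as if they commuted with reduction modulo $q$. A reduced public key equals $-s_ia+e_i+qk_i$ for an integer polynomial $k_i$. The received signal therefore contains $q\sum_ih_ik_i$, which is in general not a multiple of $q$. Theorem~\ref{thm:conv} shows that the obstacle does not depend on the encryption scheme: in one block, any private protocol with MSE $O(1/N)$ needs $L=\Omega(N/(\kappa+\ln N)^{3/2})$. This statement is asymptotic and does not concern the ten-device experiments of \cite{ayli}.

\section{System Model}

Throughout, $N$ is large, and $C,c>0$ are absolute constants that may change from line to line. A tilde on $O,\Omega,\Theta$ hides powers of $\log N$. \emph{Efficient} means computable by circuits of size polynomial in $N$.

\subsection{Wireless Aggregation Model}

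Device $i$ holds $m_i\in[-1,1]$, for example a normalized two-point loss difference. The server wants $\bar m=\frac1N\sum_im_i$. There are $T=KL$ slots, divided into $K$ consecutive blocks of length $L$. In slot $t$ of block $k$ the server receives
\begin{equation}\label{eq:channel}
Y_t=\sum_{i=1}^Nh_{i,k}x_{i,t}+w_t,
\end{equation}
where all $h_{i,k}\sim\mathcal N(\mu,1)$ and $w_t\sim\mathcal N(0,1)$ are independent. The Rician factor is $\kappa=\mu^2$. Up to scaling, this is the channel simulated in \cite{ayli}. Everyone knows $\mu$, and nobody is given the $h_{i,k}$.

A protocol starts with a trusted setup that distributes arbitrarily correlated keys. We write $R$ for all keys and coins. It is independent of the inputs and of the channel. Before each slot, the server may send every device a private message over a perfect downlink. Device $i$ computes $x_{i,t}$ efficiently from its input, key, coins and received messages. There is no power constraint. At the end the server outputs $\hat m$, and
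\[
\MSE=\sup_{m\in[-1,1]^N}\E(\hat m-\bar m)^2 .
\]

\subsection{Threat Model}

A \emph{coalition} is a set of at most $N/4$ HBC devices, fixed before the setup. Its \emph{view} consists of all $x_{i,t}$, all $Y_t$, and the inputs, keys, coins and downlink messages of its members.

\begin{definition}
A protocol is \emph{$\epsilon$-private} if, for every polynomial size bound and all large $N$, no circuit of that size distinguishes with advantage above $\epsilon$ the views of any coalition before and after the inputs of two other devices are exchanged. It is \emph{private} if this holds for every inverse polynomial $\epsilon$. It is \emph{server-private} if it stays private when the server's keys and coins, and hence its output, are added to the view.
\end{definition}

Privacy only hides which device holds which value. It is implied by the usual requirement that the view reveal nothing beyond the sum.

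\subsection{Cryptographic Assumption}

Let $\lambda=\lceil\ln^2N\rceil$. The following assumption is used only for achievability. It holds if LWE \cite{regev} is subexponentially hard at a subexponential modulus-to-noise ratio.

\smallskip\noindent\textbf{Assumption 1.} There are integers $d,q,E\ge1$ with $q\ge4^\lambda E$ and $b:=(d+1)\lceil\log_2q\rceil=\mathrm{polylog}\,N$, and an efficiently samplable distribution of integers $e_i\in[-E,E]$, with the following property. For uniform $\bm s,\bm\alpha_i\in\mathbb Z_q^d$, the $N$ pairs $(\bm\alpha_i,\ip{\bm\alpha_i}{\bm s}+e_i)$ are computationally indistinguishable from uniform.

\section{Proposed Protocol}

Each device masks its input modulo a number $P$ times larger than the input range. The masked values are added in analog form, which multiplies the fading error by $P$. Only about one device in $P$ can have wrapped around, and the masked value itself shows which devices these are. They alone send a ciphertext.

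\subsection{Setup}

Given a cohort size $n\le N$, put
\begin{gather*}
\rho=\Big\lceil\frac{72\lambda^2}{\kappa}\Big\rceil,\quad
\ell=\frac{\rho\kappa}{24\lambda},\quad
g=\Big\lfloor\frac{T}{3\rho b}\Big\rfloor,\quad
P=\Big\lceil\frac{\lceil n/g\rceil}{\ell}\Big\rceil,\\
Q=PN,\quad E^*=2^\lambda NE,\quad \Lambda=4(\lambda+2)E^* .
\end{gather*}
The setup publishes a uniformly random cohort $\cS$ of $n$ devices, split into $g$ groups of size at most $\lceil n/g\rceil$. It also publishes an independent, uniformly random committee of $\lambda$ devices. The \emph{key holders} are the committee members and the server.

Each $i\in\cS$ receives a uniform mask $r_i\in\{0,\dots,Q-1\}$ and an LWE pair $(\bm\alpha_i,\beta_i)$ with $\beta_i=\ip{\bm\alpha_i}{\bm s}+e_i$. The key holders receive uniform additive shares $\bm s_j$ of $\bm s$ and $o_j$ of $-\Lambda\sum_{i\in\cS}r_i$, modulo $q$. Phases 1--3 occupy consecutive intervals of $\lfloor T/3\rfloor$ slots.

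\subsection{Phase 1: Masked Analog Aggregation}

Each $i\in\cS$ computes
\[
v_i=\lfloor N(m_i+1)/2\rceil,\qquad a_i=(v_i+r_i)\bmod Q,
\]
and the carry $c_i=(v_i+r_i-a_i)/Q\in\{0,1\}$. In one slot of every block that meets the first interval, all cohort devices send $a_i/Q$. The server averages these outputs and multiplies by $Q/\mu$. This gives an unbiased estimate $\hat a$ of $\sum_{\cS}a_i$.

\subsection{Phase 2: Encrypted Carries}

Call $i$ \emph{flagged} if $a_i<N$, and let $\cF$ be the flagged set. Since $v_i\le N$, only flagged devices can have $c_i=1$. Hence
\begin{equation}\label{eq:D}
D:=\sum_{\cS}v_i-\sum_{\cS}a_i=Q\sum_{\cF}c_i-\sum_{\cS}r_i .
\end{equation}
Each flagged device sends the $b$-bit ciphertext $(\bm\alpha_i,\beta_i+\Lambda Qc_i)\bmod q$. The other devices are silent.

The ciphertexts are added bit by bit. Every group has $\rho$ slots, in distinct blocks, for each bit position. In these slots its flagged devices send that bit as $0$ or $1$. The server averages the $\rho$ outputs, divides by $\mu$ and rounds. It recombines the resulting counts, and only then reduces modulo $q$. This yields the ciphertext sum $(\bm\alpha,\beta)$, and the server broadcasts $\bm\alpha$.

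\subsection{Phase 3: Decryption Shares}

Key holder $j$ draws a uniform integer $e_j^*\in[-E^*,E^*]$ and forms $\delta_j=o_j-\ip{\bm\alpha}{\bm s_j}+e_j^*\bmod q$. The committee acts as one group and sends its shares as in Phase~2.

\subsection{Phase 4: Recovery}

The server computes
\begin{equation}\label{eq:dec}
\beta+\sum_j\delta_j=\Lambda D+\sum_{\cF}e_i+\sum_je_j^*\pmod q
\end{equation}
and recovers $D$ by rounding. It outputs $2(\hat a+D)/(nN)-1$, clipped to $[-1,1]$.

\subsection{Accuracy and Security}

\begin{theorem}\label{thm:ach}
Let Assumption~1 hold, and suppose $\kappa\ge1$, $\kappa K\ge432\lambda^2$, $T\ge216\lambda^2b$ and $\kappa T\le N$. Put $n_0=L(\kappa K)^{3/2}/(\lambda b)$. The protocol is private, uses amplitudes in $[0,1]$, and satisfies
\[
\MSE\le C\Big(\frac{\one\{n<N\}}{n}+\frac{n}{n_0^2}\Big).
\]
The joint view of the server and a coalition can be efficiently simulated from the coalition's inputs and $\sum_{\cS}v_i$. In particular, the protocol is server-private for $n=N$. If $\kappa\le\mathrm{polylog}\,N$, a variant with a different polylogarithmic $b$ has the same guarantees without Assumption~1.
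\end{theorem}
\begin{proof}
See Appendix~A.
\end{proof}

\section{Converse Analysis}

Put $\bar\kappa=\kappa+\ln N$ and
\[
G=\bar\kappa K,\qquad J=\bar\kappa T,\qquad n_\star=J\sqrt G=L(\bar\kappa K)^{3/2}.
\]
Roughly, $J$ devices can rise above the fading noise, and coherent combining gains a factor $G$. The protocol spends the first resource on carries and the second on a mask of width $P\approx\sqrt G$. We show that no protocol combines them better. From now on, and in Appendices~B--D, we fix a $(J/N)$-private protocol with $J\le cN$. The symbols local to Section~IV are no longer in use.

\subsection{Preliminary Results}

Fix $\theta\in[-\frac12,\frac12]$. Draw the inputs independently from the law $\pi$ on $\{\pm1\}$ with mean $\theta$, and put $\xi_i=m_i-\theta$. Order the devices uniformly at random, independently of the execution, and name them by their positions. Expectations include this order, and the $\sigma$-fields defined below contain it.

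Let $M=\lfloor N/4\rfloor$. The first $2M$ devices form $\cP$, the next $M$ form $\cD_2$, and the rest form $\cD_1$. Put $\cD=\cD_1\cup\cD_2$. The fading of the devices in $\cD$ will serve as additive noise for those in $\cP$.

For $a=\pm1$, let $x_{i,k}(a)\in\mathbb R^L$ be what device $i$ would send in block $k$ on input $a$, with its actual key, coins and downlink messages. This is a function of $(R,Y)$. Here and below, an omitted argument means $a=m_i$. Define
\[
\Sigma_k=I+\sum_{j\in\cD}x_{j,k}x_{j,k}^\top=S_kS_k^\top,
\]
where $S_k$ is the lower triangular Cholesky factor. For $i\in\cP$, define the whitened signal
\[
u_i(a)=\big(h_{i,k}S_k^{-1}x_{i,k}(a)\big)_{k\le K}\in\mathbb R^T,
\]
and let $U=\sum_{i\in\cP}u_i$.

Let $B$ be an independent standard Brownian motion in $\mathbb R^T$. For $s\in[0,1]$, introduce the side observation $\zeta_s=sU+B_s$, and set
\begin{align*}
\cH_s&=\sigma(R,Y,h_{\cP},m,(B_{s'})_{s'\le s}),\\
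\cG_i=\cG_i^s&=\sigma(R,Y,h_{\cP},(m_j)_{j\ne i},(\zeta_{s'})_{s'\le s})\subseteq\cH_s .
\end{align*}
For $\tau\ge1$ and $0\le r\le M$, define the potential
\begin{equation}\label{eq:Psi}
\Psi_r(s)=\min\ \E\Big(\sum_{j\le r}d_j\Big)^2+\tau\sum_{j\le r}\E d_j^2 .
\end{equation}
The minimum is over $d_j\in L^2(\cH_s)$ with $\E[\xi_j-d_j\mid\cG_j]=0$. Each $\xi_j-d_j$ is then uncorrelated with anything the server can compute. A small potential therefore certifies that the server knows little about the sum.

\begin{proposition}[One more device]\label{prop:step}
Each $\Psi_r$ is nondecreasing. For $r<M$ and almost every $s\in[\frac12,1]$,
\[
\Psi_{r+1}(s)\le\Psi_r(s)+\frac{\Psi_r'(s)}N+\frac{CJ}N\big(\sqrt{\tau G}+\tau\big).
\]
\end{proposition}
\begin{proof}
See Appendices~B--D.
\end{proof}

\subsection{The Optimal Error}

\begin{theorem}\label{thm:conv}
There is an absolute constant $c>0$ with the following property. For $\kappa\ge0$ and $J\le cN$, every $(J/N)$-private protocol on the channel \eqref{eq:channel} satisfies, for large $N$,
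\[
\MSE\ge c\min\Big\{\frac1{n_\star},\frac N{n_\star^2}\Big\}.
\]
\end{theorem}

\begin{proof}
We first solve the recursion. Let $s_r=1-r/N\ge\frac34$ and $\omega_r(s)=(s_r-s)_+$. All integrals are over $[\frac12,1]$. Since $\Psi_r$ is nonnegative and nondecreasing, Fubini's theorem gives
\[
\int\omega_{r+1}\Psi_r'\le\int\one\{s\le s_{r+1}\}\Psi_r .
\]
Also $\omega_{r+1}+\frac1N\one\{s\le s_{r+1}\}\le\omega_r$. Proposition~\ref{prop:step} thus gives
\[
\int\omega_{r+1}\Psi_{r+1}\le\int\omega_r\Psi_r+\frac{CJ}N(\sqrt{\tau G}+\tau).
\]
We have $\Psi_0=0$ and $\int\omega_M\ge\frac1{32}$. Summing over $r$ and using monotonicity, we obtain an absolute $C_2$ such that
\begin{equation}\label{eq:Psibound}
\Psi:=\Psi_M(\tfrac12)\le C_2J(\sqrt{\tau G}+\tau).
\end{equation}

Let $\Delta=N(\hat m-\bar m)$ and $V=N^2\,\MSE$, which we may assume finite. The bias $\E_\theta\Delta$ is a polynomial in $\theta$ bounded by $\sqrt V$ in absolute value. By the mean value theorem, we can choose $\theta\in[-\frac12,\frac12]$ at which its derivative is at most $2\sqrt V$ in absolute value. The score of the input law is $\sum_i\xi_i/(1-\theta^2)$, and the order is uniform. Hence
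\[
\Big|\sum_{j\le M}\E[\Delta\xi_j]\Big|=\frac MN(1-\theta^2)\Big|\frac{d}{d\theta}\E_\theta\Delta\Big|\le\frac{\sqrt V}2 .
\]

Let $(d_j)$ attain $\Psi$. The variable $\Delta+\xi_j$ is $\cG_j$-measurable, so it is orthogonal to $\xi_j-d_j$. Since $\E\xi_j^2\ge\frac34$,
\begin{align*}
\E[\Delta d_j]&=\E[\Delta\xi_j]+\E\xi_j^2-\E[\xi_jd_j]\\
&\ge\E[\Delta\xi_j]+\tfrac38-\tfrac12\E d_j^2 .
\end{align*}
Summing over $j\le M$ and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:final}
\sqrt V\big(\sqrt\Psi+\tfrac12\big)\ge\frac{3M}8-\frac{\Psi}{2\tau}.
\end{equation}

Put $\delta=8C_2J/M$, which is at most $1$ if $c$ is small. Take $\tau=\max\{1,\delta^2G\}\le G$. By \eqref{eq:Psibound}, $\Psi/\tau\le C_2J/\delta+C_2J\le M/4$, and
\[
\Psi\le2C_2J\sqrt{\tau G}\le C(n_\star+n_\star^2/N).
\]
The right side of \eqref{eq:final} is therefore at least $M/4$, and $V/N^2\ge c/(n_\star+n_\star^2/N)$.
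\end{proof}

\begin{corollary}\label{cor:law}
Under the hypotheses of Theorem~\ref{thm:ach} and $J\le cN$, the optimal MSE of private protocols is
\[
\tilde\Theta\Big(\min\Big\{\frac1{L(\kappa K)^{3/2}},\ \frac N{L^2(\kappa K)^3}\Big\}\Big).
\]
If $N\le L(\kappa K)^{3/2}$, the same holds for server-private protocols.
\end{corollary}
\begin{proof}
Since $\kappa\ge1$, both $n_0$ and $n_\star$ are $\tilde\Theta(L(\kappa K)^{3/2})$. Combine Theorem~\ref{thm:conv} with Theorem~\ref{thm:ach} for $n=\min\{N,\lceil L(\kappa K)^{3/2}\rceil\}$.
\end{proof}

In particular, MSE $O(1/N)$ forces $n_\star=\Omega(N)$, which also holds trivially if $J>cN$. Taking $K=1$ and $L=1$ in turn gives the last row of Table~\ref{tab:cmp}.

Theorem~\ref{thm:conv} also limits learning. For the losses $F_i(\vartheta)=\frac12(\vartheta-m_i)^2$, the squared gradient of the average loss is $(\vartheta-\bar m)^2$. A training algorithm whose whole run is private is thus a private aggregation protocol. For $N\ge Cn_\star$, its worst-case expected squared gradient after $K$ rounds is at least $c/n_\star$, however many further devices participate.

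The proof of the converse is unchanged if the $h_{i,k}$ have different public means with $\mu_{i,k}^2\le\kappa$. It therefore also covers pre-equalization from fixed channel estimates with independent Gaussian errors.

\section{Conclusion}

Under the stated assumptions, encrypted aggregation over unknown Gaussian fading serves an effective population of $L(\kappa K)^{3/2}$ devices. It suffices to encrypt the carries of a short mask. Further interaction and stronger cryptography improve the error by at most polylogarithmic factors.

The results are asymptotic. The polylogarithmic factors are large, and the setup distributes fresh masks for each aggregation. We have not determined the optimal server-private error for $N\gg n_\star$, where our optimal protocol reveals a cohort sum to the server. The converse uses corrupted devices, so the case of a purely external adversary also remains open.

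\appendices

\section{Proof of Theorem~\ref{thm:ach}}

\subsection{Scheduling}
In each of the last two intervals, take $\rho$ consecutive runs of $\lfloor T/(3\rho)\rfloor\ge gb$ slots. A given bit position of a given group uses the same place in every run. If $\rho>1$, then $\rho\le144\lambda^2/\kappa\le K/3$. Each run then has length at least $L$, so the repetitions lie in distinct blocks.

Since $\rho\le72\lambda^2$, we have $g\ge1$. Therefore
\begin{equation}\label{eq:P}
g\ell\ge\frac{\kappa T}{144\lambda b},\qquad P\le2+\frac{144\lambda b\,n}{\kappa T}.
\end{equation}
Moreover, $\ell\ge3\lambda$ and $P\le n$.

\subsection{Correctness}
Consider the \emph{ideal} execution, in which the server is handed the correct counts. Its transmissions are independent of the channel.

The $a_i$ are independent and uniform. The number of flagged devices in a group is thus binomial with mean at most $\ell$, and it exceeds $2\ell$ with probability at most $e^{-\ell/3}\le e^{-\lambda}$. The committee also has at most $2\ell$ members. With at most $2\ell$ senders, a count is observed with Gaussian error of variance at most $(2\ell+1)/(\rho\kappa)\le1/(8\lambda)$. Rounding then fails with probability at most $2e^{-\lambda}$. The real and ideal executions therefore agree except with probability $3Te^{-\lambda}=N^{-\omega(1)}$.

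The noise in \eqref{eq:dec} is at most $\Lambda/4$ in absolute value. Also $|D|\le nQ\le N^3$, and $\Lambda(N^3+1)<q/2$ for large $N$. Hence the ideal execution recovers $D$ exactly.

\subsection{Error}
Sampling the cohort contributes squared error at most $\one\{n<N\}/n$, and rounding the inputs contributes at most $N^{-2}$. The first interval meets at least $K/6$ blocks, so $\hat a$ has conditional variance at most $6Q^2(n+1)/(\kappa K)$. By \eqref{eq:P}, its contribution is at most
\[
\frac{48P^2}{n\kappa K}\le C\Big(\frac1{n\kappa K}+\frac n{n_0^2}\Big).
\]
We have $N^{-2}\le1/(n\kappa K)\le1/n$, which settles the case $n<N$. For $n=N$, the hypothesis $\kappa T\le N$ gives $1/(N\kappa K)\le N/n_0^2$. Clipping does not increase the error, and it makes the contribution of a failed execution negligible.

\subsection{Simulation}
It suffices to simulate the ideal execution. There, the channel outputs can be sampled from the transmissions.

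If the server is honest, let $j_0$ denote the server. Its share $\delta_{j_0}$ is not in the view. Otherwise, let $j_0$ be a committee member outside the coalition. One exists except with probability $4^{-\lambda}$. By \eqref{eq:dec},
\[
\delta_{j_0}=\Lambda D-\beta-\sum_{j\ne j_0}\delta_j+\sum_je_j^*+\sum_{\cF}e_i\pmod q .
\]
The term $e_{j_0}^*$ occurs nowhere else. Deleting $\sum_{\cF}e_i$ from this formula therefore changes the view by at most $NE/E^*=2^{-\lambda}$ in total variation. We then compute $D$ as $\sum_{\cS}v_i-\sum_{\cS}a_i$.

In both cases, $\bm s_{j_0}$ and $o_{j_0}$ are no longer used. The other shares are uniform and independent of $\bm s$ and of the masks. Thus $\bm s$ and the $e_i$ enter only through the pairs $(\bm\alpha_i,\beta_i)$, and Assumption~1 lets us replace these by uniform pairs. The ciphertexts of honest devices become uniform. Their masks then enter only through the $a_i$, which are uniform as well.

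The resulting view can be sampled from the coalition's inputs alone if the server is honest. Otherwise it can be sampled from these inputs and $\sum_{\cS}v_i$.

\subsection{Removing Assumption 1}
Take a prime $q\in(4N^3,8N^3)$ and $\Lambda=1$. Replace the LWE pair of device $i$ by a uniform pad $\beta_i=\sum_j\beta_{i,j}$, additively shared among the key holders. A flagged device sends
\[
(1,i,i^2,\dots,i^{\lfloor2\ell\rfloor},\ \beta_i+Qc_i)\bmod q .
\]
By Newton's identities, the sum over a group identifies its flagged devices if there are at most $2\ell$ of them. The server broadcasts $\cF$, and key holder $j$ uses $\delta_j=o_j-\sum_{i\in\cF}\beta_{i,j}$.

Equation \eqref{eq:dec} now holds without noise. In the ideal execution the server is also handed $\cF$. Once the shares of $j_0$ are eliminated, the pads are uniform and independent of the remaining shares, so the simulation needs no assumption. The message length is $b=O(\ell\log N)$, which is polylogarithmic whenever $\kappa$ is. \hfill$\square$

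\section{Reduction to Additive Gaussian Noise}

From here on, $\beta=J/N\ge1/N$.

\subsection{The Posterior Law}
Write $Y^{(k)}$ for the outputs in block $k$, and put
\[
y=\Big(S_k^{-1}\Big(Y^{(k)}-\mu\sum_{j\in\cD}x_{j,k}\Big)\Big)_{k\le K},\qquad\eta=y-U .
\]
Let $\varphi$ be the standard normal density. Given $R,m,h$, the density of $Y$ is
\begin{equation}\label{eq:dens0}
\prod_t\varphi\Big(Y_t-\sum_ih_{i,k(t)}x_{i,t}\Big),
\end{equation}
where $k(t)$ is the block of slot $t$. At a fixed value of $Y$, the transmissions do not depend on $h$, even for an interactive protocol. Integrating out $h_{\cD}$ is therefore a Gaussian convolution. It gives the density
\begin{equation}\label{eq:dens}
\prod_k(\det S_k)^{-1}\prod_t\varphi(\eta_t).
\end{equation}

Call a vector \emph{predictable} if its $t$th entry is a function of the order, $R$, $m$, $h_{\cP}$ and $Y_1,\dots,Y_{t-1}$. The first rows of a Cholesky factor depend only on the corresponding leading submatrix. Hence $u_i(a)$ is predictable, and $\eta_t$ equals $Y_t$ divided by a predictable diagonal entry of $S_{k(t)}$, plus a predictable term. By \eqref{eq:dens}, $\eta_t$ is standard normal given this past.

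Put $\nu=\eta+B_s$. Integrating out $B_s$ and then $\eta_T,\dots,\eta_1$ shows that every predictable $v$ satisfies
\begin{equation}\label{eq:mart}
\E\exp\big(\ip{\nu}{v}-\tfrac{1+s}2\|v\|^2\big)=1 .
\end{equation}

As a function of $m_{\cP}$, the likelihood of $Y$ and $(\zeta_{s'})_{s'\le s}$ is proportional to
\begin{equation}\label{eq:lik}
\exp\big(\ip{y+\zeta_s}{U}-\tfrac{1+s}2\|U\|^2\big).
\end{equation}
Note that $\nu=y+\zeta_s-(1+s)U$. For $i\in\cP$, the vector
\[
\nu^i=\nu+(1+s)u_i
\]
is therefore $\cG_i$-measurable. Define
\[
W_i(a)=\exp\big(-\ip{\nu^i}{u_i(a)}+\tfrac{1+s}2\|u_i(a)\|^2\big).
\]
Then $W_i=\exp(-\ip{\nu}{u_i}-\frac{1+s}2\|u_i\|^2)$ is the likelihood ratio for silencing device $i$. By \eqref{eq:mart}, $\E W_i=1$.

By \eqref{eq:lik}, $\Pr(m_i=a\mid\cG_i)$ is proportional to $\pi(a)/W_i(a)$. Weighting by $W_i$ thus restores the prior law of $m_i$. Since $\pi(a)\ge\frac14$, this gives
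\begin{align}
\E[\xi_iW_i\mid\cG_i]&=0,\label{eq:stein}\\
\E\big[W_i\max_aH(a)\big]&\le4\,\E[W_iH(m_i)]\label{eq:both}
\end{align}
for all nonnegative $\cG_i$-measurable $H(1),H(-1)$.

\subsection{Most Devices Are Quiet}
Let $\Sigma_k^{(1)}=I+\sum_{j\in\cD_1}x_{j,k}x_{j,k}^\top$. For $i\notin\cD_1$, define
\begin{gather*}
e_i(a)=\sum_kh_{i,k}^2\,x_{i,k}(a)^\top(\Sigma_k^{(1)})^{-1}x_{i,k}(a),\\
\chi_i(a)=\one\{e_i(a)\le1\},\qquad\chi_i^*=\chi_i(1)\chi_i(-1).
\end{gather*}
For $i\in\cP$, we have $\|u_i(a)\|^2\le e_i(a)$, and $\chi_i(\pm1)$ is $\cG_i$-measurable.

We use the matrix Chernoff bound \cite[Thm.~2.2]{tropp} in the following form. Sample a fixed number of matrices uniformly without replacement from a finite family of positive semidefinite $L\times L$ matrices of norm at most $\varrho$. If their sum has expectation $\alpha I$, then it dominates $\alpha I/2$ except with probability at most $Le^{-\alpha/(8\varrho)}$.

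\begin{lemma}\label{lem:geom}
For $i\in\cP$, $\E\min\{1,e_i\}\le C\beta$. For an absolute constant $C_0$, the event
\[
\mathcal E=\Big\{\sum_{j\in\cP}\chi_ju_ju_j^\top\preceq C_0G\,I\Big\}
\]
has probability at least $1-1/N$.
\end{lemma}
\begin{proof}
Let $\Omega$ be a large constant multiple of $\bar\kappa$. There are at most $N^2$ fading coefficients, so all satisfy $h_{j,k}^2\le\Omega$ except with probability $1/(2N)$.

Let $l_k=x_{i,k}^\top(\Sigma_k^{(1)})^{-1}x_{i,k}$. By the Sherman--Morrison formula,
\[
\frac{l_k}{1+l_k}=x_{i,k}^\top\Big(I+\sum_{j\in\cD_1\cup\{i\}}x_{j,k}x_{j,k}^\top\Big)^{-1}x_{i,k}.
\]
Given the execution and the set $\cD_1\cup\{i\}$, device $i$ is uniform in this set. The right side sums to at most $L$ over its members. Hence $\E\min\{1,l_k\}\le2L/M$. When all $h_{j,k}^2\le\Omega$, we have $\min\{1,e_i\}\le\Omega\sum_k\min\{1,l_k\}$. This proves the first claim.

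For the second, condition on the execution and on $\cD_1$, and fix $k$. For $j\notin\cD_1$, put $g_j=\chi_jh_{j,k}x_{j,k}/\sqrt\Omega$, and let $A=\Sigma_k^{(1)}+\sum_{j\notin\cD_1}g_jg_j^\top$. The $3M$ matrices
\[
A^{-1/2}\big(g_jg_j^\top+\Sigma_k^{(1)}/(3M)\big)A^{-1/2}
\]
sum to $I$ and have norm at most $1/\Omega+1/(3M)$. The set $\cD_2$ selects $M$ of them uniformly. Apply the Chernoff bound with $\alpha=\frac13$ and take a union bound over the blocks. Except with probability $1/(2N)$, every block satisfies
\[
A/6\preceq\Sigma_k^{(1)}/3+\sum_{j\in\cD_2}g_jg_j^\top .
\]
When all $h_{j,k}^2\le\Omega$, the right side is at most $\Sigma_k$. Each of the $K$ diagonal blocks of $\sum_{\cP}\chi_ju_ju_j^\top$ then has norm at most $6\Omega$. The matrix is positive semidefinite, so its norm is at most $6\Omega K$.
\end{proof}

\begin{lemma}\label{lem:W}
For $i\in\cP$, each of $\E[\chi_i(W_i-1)^2]$, $\E[W_i(1-\chi_i^*)]$ and $\Pr(\chi_i^*=0)$ is at most $C\beta$.
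\end{lemma}
\begin{proof}
Obtain $\tilde u$ from $u_i$ by setting entry $t$ to zero whenever $\sum_{t'\le t}u_{i,t'}^2>1$. This vector is predictable, and it equals $u_i$ if $\chi_i=1$. Put
\[
Z=\ip{\nu}{\tilde u},\quad v=(1+s)\|\tilde u\|^2,\quad\tilde W=e^{-Z-v/2}.
\]
Then $v\le2\min\{1,e_i\}$. By \eqref{eq:mart}, $\E\tilde W=1$ and $\E[e^{-2v}\cosh2Z]=1$. Thus
\[
e^{-4}\,\E[\cosh2Z-1]\le\E[1-e^{-2v}]\le C\beta .
\]
Now $|\tilde W-1|\le e^{|Z|}-1+v/2$ and $(e^{|Z|}-1)^2\le2(\cosh2Z-1)$. Therefore $\E(\tilde W-1)^2\le C\beta$, which proves the first bound.

For every real $w$,
\begin{equation}\label{eq:elem}
w\le2+(w-1)^2,\qquad1\le2w+(w-1)^2 .
\end{equation}
Both $W_i$ and $\tilde W$ have mean one, and they agree when $\chi_i=1$. By Lemma~\ref{lem:geom}, $\Pr(\chi_i=0)\le C\beta$. The first inequality in \eqref{eq:elem} therefore gives
\[
\E[W_i(1-\chi_i)]=\E[\tilde W(1-\chi_i)]\le C\beta .
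\]
Applying \eqref{eq:both} with $H(a)=1-\chi_i(a)$ proves the second bound. Finally, the second inequality in \eqref{eq:elem} bounds $\Pr(\chi_i=1,\chi_i^*=0)$ by $2\E[W_i(1-\chi_i^*)]+\E[\chi_i(W_i-1)^2]$.
\end{proof}

\section{The Minimizer of the Potential}

Fix $r$ and $s$. We describe the minimizer in \eqref{eq:Psi} through a short Markov chain that the first $r$ devices can run. For $v\in\mathbb R^T$, consider the law on $a\in\{\pm1\}^r$ proportional to
\[
\prod_{j\le r}\pi(a_j)\cdot\exp\big(\ip{v}{D(a)}-\tfrac{1+s}2\|D(a)\|^2\big),
\]
where $D(a)=\sum_{j\le r}(u_j(a_j)-u_j(m_j))$.

Start at $a=(m_1,\dots,m_r)$. At each step, stop with probability $\tau/(\tau+r)$. Otherwise, resample a uniformly chosen coordinate from its conditional law. On stopping, output the sum over $j\le r$ of the conditional means of $a_j-\theta$ given the other coordinates.

Let $\phi(v)$ be the expected output. The random function $\phi$ depends only on $(m_j,u_j(\pm1))_{j\le r}$, and $|\phi|\le2N$. It is smooth, because it solves a finite invertible linear system whose coefficients are smooth in $v$.

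\begin{lemma}\label{lem:min}
The minimum in \eqref{eq:Psi} is attained by a family with $\sum_{j\le r}d_j=\phi(\nu)$. The function $\Psi_r$ is nondecreasing. At each $s>0$ where it is differentiable, $\E\|\nabla\phi(\nu)\|^2\le\Psi_r'(s)$.
\end{lemma}
\begin{proof}
Write $\E_j=\E[\,\cdot\mid\cG_j]$, $b_j=\E_j\xi_j$ and $\mathcal L=\sum_{j\le r}(I-\E_j)$. For $v=\nu$, \eqref{eq:lik} shows that resampling coordinate $j$ acts as $\E_j$. Summing the geometric series gives
\[
f:=\phi(\nu)=\tau(\tau I+\mathcal L)^{-1}\sum_{j\le r}b_j .
\]
The variables $d_j=b_j-(f-\E_jf)/\tau$ are feasible and sum to $f$. Each $f+\tau d_j=\tau b_j+\E_jf$ is $\cG_j$-measurable, and so it is orthogonal to every feasible perturbation of $d_j$. By convexity, this family is optimal.

Let $0<\delta<s$. The family $\E[d_j\mid\cH_{s-\delta}]$ is feasible at $s-\delta$, since $\cG_j^{s-\delta}$ is contained in both $\cH_{s-\delta}$ and $\cG_j^s$. Conditional expectation does not increase $\E d_j^2$. Therefore
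\begin{align*}
\Psi_r(s)-\Psi_r(s-\delta)&\ge\E\,\mathrm{Var}(f\mid\cH_{s-\delta})\\
&=\tfrac12\E\big(\phi(\eta+B_s)-\phi(\eta+B')\big)^2,
\end{align*}
where $B'$ is a conditionally independent copy of $B_s$. This proves monotonicity.

The pair $(B_s,B')$ is Gaussian, is independent of $(\phi,\eta)$, and has cross-covariance $(s-\delta)I$. We may thus take
\[
B'=(1-\delta/s)B_s+\sqrt{2\delta-\delta^2/s}\;Z',
\]
with an independent standard normal vector $Z'$. Divide by $\delta$ and let $\delta\downarrow0$. Fatou's lemma gives $\Psi_r'(s)\ge\E\ip{\nabla\phi(\nu)}{Z'}^2=\E\|\nabla\phi(\nu)\|^2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:step}}

Fix $r<M$ and a point $s\in[\frac12,1]$ where $\Psi_r$ is differentiable. Let $i=r+1$. For a level $\Gamma\ge1$, let $\psi$ denote clipping to $[-\Gamma,\Gamma]$. Define the $\cG_i$-measurable variables
\[
z(a)=\phi\big(\nu^i-(1+s)u_i(a)\big)-\phi(\nu^i).
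\]
Thus $z=z(m_i)=\phi(\nu)-\phi(\nu^i)$ is the effect of device $i$ on the minimizer. Put
\[
p=\E\big[\chi_i\min\{1,z^2/\Gamma^2\}\big].
\]

\subsection{Clipping Is Rarely Needed}

\begin{lemma}\label{lem:sens}
$p\le C\beta+CG\,\Psi_r'(s)/(N\Gamma^2)$.
\end{lemma}
\begin{proof}
Let $\mathcal E'=\{\ip{B_s}{u_i}\le1\}$. Since $B$ is independent of $\cH_0$, Chebyshev's inequality bounds the probability that $\chi_i=1$ and $\mathcal E'$ fails by $\E[\chi_i\|u_i\|^2]\le C\beta$. With Lemma~\ref{lem:geom}, this gives
\[
p\le C\beta+\Gamma^{-2}\,\E[\one_{\mathcal E}\one_{\mathcal E'}\chi_iz^2].
\]
Moreover,
\[
z^2\le2\int_0^2\ip{\nabla\phi(\nu+\alpha u_i)}{u_i}^2\,d\alpha .
\]
Condition on $\cH_0$, suppose $\chi_i=1$, and change variables to $B''=B_s+\alpha u_i$. The ratio of Gaussian densities is
\[
\exp\big((\alpha\ip{B''}{u_i}-\alpha^2\|u_i\|^2/2)/s\big).
\]
On $\mathcal E'$ we have $\ip{B''}{u_i}\le1+\alpha\|u_i\|^2$, so this ratio is at most $e^8$. Hence
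\[
\E[\one_{\mathcal E}\one_{\mathcal E'}\chi_iz^2]\le C\,\E\big[\one_{\mathcal E}\chi_i\ip{\nabla\phi(\nu)}{u_i}^2\big].
\]
Now condition on the execution, on $B$, on the sets $\cD_1,\cD_2$, and on the identities of the first $r$ devices. This fixes $\mathcal E$ and $\nabla\phi(\nu)$, while device $i$ is uniform among at least $M$ members of $\cP$. The last expectation is therefore at most $(C_0G/M)\,\E\|\nabla\phi(\nu)\|^2$. Lemma~\ref{lem:min} completes the proof.
\end{proof}

\subsection{The Attack}

This is the only step that uses privacy.

\begin{lemma}\label{lem:attack}
$|\E[\xi_i\chi_iW_i\psi(z)]|\le C\Gamma\big(\beta+\sqrt{p/N}\big)$.
\end{lemma}
\begin{proof}
Let $\Theta=\chi_i\min\{W_i,2\}\psi(z)$. By \eqref{eq:elem} and Lemma~\ref{lem:W}, replacing $\chi_iW_i\psi(z)$ by $\Theta$ costs at most $C\Gamma\beta$. Also $|\Theta|\le2\Gamma$ and $\E\Theta^2\le4\Gamma^2p$.

The coalition $\{1,\dots,r\}$ approximates $\Theta$ as follows.
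\begin{enumerate}
\item It samples fading coefficients from their conditional law given $(R,m,Y)$. By \eqref{eq:dens0}, this law is Gaussian and depends only on the observed transmissions and $Y$. Replacing $h$ by the sample preserves its joint law with $(R,m,Y)$, so we may take $\Theta$ to be defined from the sample. The coalition also samples $B_s$.
\item From the observed transmissions it computes $S_k$, all $u_j$ for $j\in\cP$, and then $\nu$, $\nu^i$, $\chi_i$ and $W_i$.
\item It reruns its own members' programs on both inputs, which gives $u_j(\pm1)$ for $j\le r$.
\item It estimates $\phi(\nu)$ and $\phi(\nu^i)$ from $N^5$ runs of the chain in Appendix~C, each cut off after $N^2$ steps. The stopping probability per step is at least $1/N$, so the mean absolute error is $O(1/N)$.
\end{enumerate}
Polynomially many bits of precision suffice. Indeed, the transmissions have polynomial bit length, and the covariance and precision matrices that are factored or inverted dominate $I$. The only discontinuity of $\Theta$ is at $e_i=1$, and $\Pr(e_i>\frac12)\le C\beta$. We obtain an efficient randomized function $\hat\Theta\in[-2\Gamma,2\Gamma]$ of the view with $\E|\hat\Theta-\Theta|\le C\Gamma\beta$. One polynomial bounds its circuit size for all orders and all $r,s,\theta$.

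Fix the order and a device $j>r$. Apply privacy to the test that accepts with probability $\frac12+\hat\Theta/(4\Gamma)$. It shows that exchanging $m_i$ and $m_j$ changes the conditional mean of $\hat\Theta$ given $m$ by at most $4\Gamma\beta$. The input law is exchangeable, so
\[
|\E[(\xi_i-\xi_j)\hat\Theta]|\le6\Gamma\beta .
\]
Average over $j>r$. The average $\bar\xi$ of these $\xi_j$ satisfies $\E\bar\xi^2\le2/N$. Therefore
\[
|\E[\xi_i\Theta]|\le C\Gamma\beta+|\E[\bar\xi\Theta]|\le C\Gamma\big(\beta+\sqrt{p/N}\big).\qedhere
\]
\end{proof}

\subsection{Adding the Device}

Let $\gamma\in[0,1]$ be the slope of the chord of $\psi$, defined by
\[
\psi(z(1))-\psi(z(-1))=\gamma\,(z(1)-z(-1)),
\]
with $\gamma=1$ if $z(1)=z(-1)$. It is $\cG_i$-measurable. Extend the minimizer of $\Psi_r(s)$ by
\[
d_i=\xi_i(1-\gamma\chi_i^*W_i).
\]
This is feasible by \eqref{eq:stein} and Lemma~\ref{lem:W}. With $f=\phi(\nu)$,
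\begin{equation}\label{eq:inc}
\Psi_{r+1}(s)\le\Psi_r(s)+2\,\E[fd_i]+(1+\tau)\E d_i^2 .
\end{equation}

\emph{The cross term.} For $j\le r$, the variable $\xi_i$ is $\cG_j$-measurable, so $\E[d_j\xi_i]=\E[\xi_j\xi_i]=0$. Hence $\E[f\xi_i]=0$.

By the choice of $\gamma$, the variable $\gamma f-\psi(z)$ takes the same value for both values of $m_i$. It is thus $\cG_i$-measurable, and \eqref{eq:stein} gives
\[
\E[fd_i]=-\E[\xi_i\chi_i^*W_i\,\gamma f]=-\E[\xi_i\chi_i^*W_i\psi(z)].
\]
By Lemma~\ref{lem:W}, replacing $\chi_i^*$ by $\chi_i$ costs at most $C\Gamma\beta$. Lemma~\ref{lem:attack} then gives
\[
|\E[fd_i]|\le C\Gamma\big(\beta+\sqrt{p/N}\big).
\]

\emph{The square term.} Write
\[
1-\gamma\chi_i^*W_i=(1-\chi_i^*)+\chi_i^*(1-\gamma)+\gamma\chi_i^*(1-W_i).
\]
Lemma~\ref{lem:W} gives $\E d_i^2\le C\beta+C\Pr(\chi_i^*=1,\gamma<1)$. If $\gamma<1$, then $|z(a)|>\Gamma$ for some $a$. Using \eqref{eq:elem}, then \eqref{eq:both}, then \eqref{eq:elem} again,
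\begin{align*}
\Pr(\chi_i^*=1,\gamma<1)&\le C\beta+2\,\E[W_i\chi_i^*\one\{\gamma<1\}]\\
&\le C\beta+8\,\E[W_i\chi_i^*\one\{|z|>\Gamma\}]\\
&\le C\beta+16p .
\end{align*}

\emph{Combining the bounds.} Insert both estimates in \eqref{eq:inc}, use $\Gamma\sqrt{p/N}\le\tau p+\Gamma^2/(\tau N)$, and apply Lemma~\ref{lem:sens}. For an absolute constant $C_1\ge1$,
\begin{align*}
\Psi_{r+1}(s)-\Psi_r(s)&\le\frac CN\Big((\Gamma+\tau)J+\frac{\Gamma^2}\tau\Big)\\
&\quad+\frac{C_1\tau G}{N\Gamma^2}\,\Psi_r'(s).
\end{align*}
Choose $\Gamma^2=C_1\tau G$. Since $G\le J$, this is the inequality of Proposition~\ref{prop:step}. Monotonicity was proved in Lemma~\ref{lem:min}. \hfill$\square$

\end{document}
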